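# An Evolutionary Strategy with Near-Optimal Complexity for Stochastic Optimization under Unknown Pass/Fail Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary strategies often treat constraints with an extreme barrier, which reveals only whether a point appears feasible. For noisy problems, Diouane, Lucchi and Patil proved that such a method has a subsequence that is stationary along certain directions, with no rate. We give a barrier method whose limit points are almost surely feasible and, under a mild condition, locally optimal. With $r$ unknown smooth nonconvex constraints in dimension $n$, it finds a feasible $\epsilon$-Fritz John point using $\tilde O(n\min\{n,r+1\}\epsilon^{-2})$ function estimates and feasibility tests. Each answer needs to be accurate only with probability $p>1/2$. A lower bound shows that this count is optimal up to logarithms for fixed $r\ge2$. Convergence is linear when the limit points are nondegenerate.

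## 1 INTRODUCTION

Evolutionary strategies (ES) are a common choice for policy search and other tasks where gradients are unavailable. These tasks often have constraints, and a simulator may report no more than whether the constraints were met. The extreme barrier suits this setting because it assigns the value $+\infty$ to any point that fails a feasibility test.

Diouane, Lucchi and Patil (2022), henceforth DLP, analyzed an ES that combines this barrier with a sufficient decrease condition when all functions are estimated. Their main theorem gives, almost surely, a subsequence of iterates with a limit $x_*$ such that $\nabla f(x_*)^\top d\ge0$ for those Clarke tangent directions $d$ that are limits of search directions. It does not address the other limit points, the other directions, or the cost. The cost is a real concern: at the vertex of an orthant, an isotropic mutation is feasible with probability $2^{-n}$.

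We study the same problem,
$$
\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n: c(x)\le0\},\qquad c=\max_{1\le i\le r}c_i. \tag{1}
$$
The set $\Omega$ is unknown, and every feasibility test is counted. A failed test reveals neither the violated constraint nor the size of the violation.

Our contributions are the following.

- **Complexity.** For smooth nonconvex data, $\tilde O(n\min\{n,r+1\}\epsilon^{-2})$ oracle calls give a feasible $\epsilon$-Fritz John point, without a constraint qualification. For nonsmooth weakly convex data, the corresponding bound is $\tilde O(n^2\epsilon^{-2})$.
- **Optimality.** Every algorithm needs order $n\epsilon^{-2}$ tests, even with two constraints, exact tests and a known linear objective.
- **Convergence.** Almost surely, every limit point is feasible and is no worse than any nearby strictly feasible point. The rate is linear if the limit points are nondegenerate.
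- **Noise.** We need neither DLP's variance condition nor their almost surely accurate constraint estimates.

These results concern a modified algorithm. The rates require regularity of $c$, and we request finer accuracy than DLP do (see Section 3.3).

## 2 RELATED WORK

**Barrier methods and ES.** The extreme barrier was analyzed for direct search by Audet and Dennis (2006) and for ES by Diouane et al. (2015). Dzahini et al. (2023) treat noisy constraints using their estimated values. These guarantees are asymptotic; Dzahini et al. (2024) give a survey. Huang and Zhang (2026) show that random polling can fail to converge. Gissler (2026) proves local linear convergence of an ES without noise or constraints.

**Complexity of derivative-free methods.** Random direct search needs $O(n\epsilon^{-2})$ exact evaluations without constraints (Gratton et al., 2015). Constrained bounds use known linear constraints (Gratton et al., 2019), structural access to a convex set (Greenstein and Hallak, 2026), or constraint values (Usmanova et al., 2024).

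**Optimization from yes/no answers.** The closest result is that of Lee et al. (2018), who optimize over a *convex* set with $\tilde O(n^2)$ membership queries. We borrow their idea of differencing a height function at a random point, in a form close to van Apeldoorn et al. (2020). Boundary normals are also estimated in constrained ES (Arnold and Hansen, 2012), in attacks on one smooth decision boundary (Chen et al., 2020), and from comparisons (Scheinberg and Xiong, 2026). Cutting through a centroid is classical (see Bertsimas and Vempala, 2004), and Gilad-Bachrach et al. (2004) use centroids of log-concave priors in learning.

We know of no earlier bound polynomial in $n$ for general nonconvex constraints that are seen only through one pass/fail answer.

## 3 METHOD

### 3.1 The proposed framework

**Tests and estimates.** An estimate $F$ of $f(x)$ at accuracy $\delta>0$ is *correct* if $|F-f(x)|\le\delta$. A test of $x$ at margin $\delta\ne0$ is *correct* if
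$$
\text{it passes whenever } c(x)\le\min\{0,\delta\},\qquad\text{and fails whenever } c(x)>\max\{0,\delta\}.
$$
An exact membership test is correct at every margin. If $|\tilde c-c(x)|\le|\delta|/2$, then the test $\tilde c\le\delta/2$ is correct. DLP's barrier is this test with a positive margin.

**Parameters.** The method takes a starting point $x_0$, a step size $\sigma_0\in(0,1/10]$, a confidence level $\beta\in(0,1)$, and the constants $L\le1$, $q$ and $p$ of Section 3.3. At iteration $k$, set
$$
\tau_k=L\sigma_k^2,\qquad M_k=\Big\lceil \frac{10^3n(k+1)}{\beta\tau_k}\Big\rceil. \tag{2}
$$
Dropping the index $k$, set
$$
T=\lceil3q\log M\rceil,\qquad \ell=M^{-21},\qquad \eta=M^{-50},\qquad s=M^{-75},\qquad \delta=s^2 .
$$
The barrier estimate $\tilde f(y)$ is $+\infty$ if $y$ fails a test at margin $-\delta$. Otherwise it is an estimate of $f(y)$ at accuracy $\delta$.

The routine $\mathrm{Bisect}(a,b)$ performs binary search over $t\in\{0,s,2s,\dots,1\}$ with tests at margin $-\delta$. It treats $a$ as passed and $b$ as failed. It returns $t$ such that $a+t(b-a)$ passed and $a+(t+s)(b-a)$ failed.

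> **Algorithm 1: Outer iteration $k$**
>
> 1. Test $x_k$ at margin $+\delta$. If it fails, replace $x_k$ by $x_0$. Let $f_k$ be an estimate of $f(x_k)$ at accuracy $\delta$.
> 2. Generate candidates with Algorithm 2. Add one exploratory candidate, uniform on $x_k+[-1,1]^n$.
> 3. Let $x^{\rm trial}$ be a candidate with the least barrier estimate.
> 4. If $\tilde f(x^{\rm trial})\le f_k-\tau_k$, the iteration is *successful*: set $x_{k+1}=x^{\rm trial}$ and $\sigma_{k+1}=\sigma_k$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\sigma_k/2$.

> **Algorithm 2: Generation of candidates**
>
> Set $P_0=\mathbb R^n$. For $j=0,\dots,T-1$:
>
> 1. **Recombine.** Let the parent $m_j$ be the mean of $\mathcal N(x_k,\sigma_k^2I)$ conditioned on $P_j$.
> 2. **Mutate.** Draw the offspring $y$ uniformly from $m_j+[0,M^{-2}]^n$, and put $d=y-x_k$. If $|d|>5\sigma_k$, set $h=d$ and go to Step 5.
> 3. **Evaluate.** Record $y$ as a candidate and compute $\tilde f(y)$.
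>    - If it is finite, define $\tilde\phi(v)=\tilde f(y+sv)/s$.
>    - Otherwise put $t_0=\mathrm{Bisect}(x_k,y)$ and $a=x_k+t_0d$, and define $\tilde\phi(v)=-\mathrm{Bisect}(a+sv,\ a+sv+sd)$.
> 4. **Estimate a normal.** Draw $u$ uniformly from $[0,\ell]^n$. Using $n+1$ evaluations of $\tilde\phi$, set $h_i=(\tilde\phi(u+\eta e_i)-\tilde\phi(u))/\eta$. Stop if an evaluation is infinite or $h=0$.
> 5. **Select.** Set $P_{j+1}=P_j\cap\{z:h^\top(z-m_j)\le0\}$.

Thus each parent is the average of the Gaussian mutations that survive all cuts learned so far. Computing it uses no oracle calls, and we do not count arithmetic. The objective is estimated only at $x_0$ and at points that have passed a test.

**Remark 1 (Sign of the margin).** Accepting points at a positive margin can lose feasibility permanently. Take $f(x)=(x-2)^2$, $c(x)=x$, $x_0=0$ and exact estimates. With $\sigma_0=\varepsilon_c=\kappa=d_0=1$ in DLP's notation, their algorithm accepts $x_1=1$. All later iterates satisfy $f\le1$, so they lie in $[1,3]$. Feasibility of the limit in their theorem must therefore be read as a hypothesis. Here it is a conclusion.

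### 3.2 Accuracy of the estimates

**Definition 1.** The oracle is *$p$-accurate* if each estimate and each test is correct with probability at least $p$, conditionally on the query and on all earlier draws and answers.

Incorrect answers may be arbitrary. Every request in Algorithms 1 and 2 is repeated $R$ times, where $R$ is the least odd integer above $4(p-\frac12)^{-2}\log M$. We use the median estimate or the majority vote. This combined answer is correct whenever most repetitions are. For $p>1/2$, the Azuma–Hoeffding inequality bounds its error probability by
$$
\exp\big(-2R(p-\tfrac12)^2\big)\le M^{-8}. \tag{3}
$$
An iteration makes $O(nq\log^2M)$ requests, and fewer than $M^4$. Each repetition counts as one oracle call.

### 3.3 Global convergence

A function is *$L$-weakly convex* if adding $\frac L2|\cdot|^2$ makes it convex. We write $\partial$ for the Clarke subdifferential and $B(x,t)$ for a closed Euclidean ball.

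**Assumption 1.** The functions $f$ and $c$ are continuous on $\mathbb R^n$. On every ball $B(x,3)$ with $x\in\Omega$, they are $1$-Lipschitz and $L$-weakly convex, where $0<L\le1$.

The two bounds by $1$ are a normalization, obtained by dividing $f$ and $c$ by a constant.

**Assumption 2.** The gap $\Delta_f=f(x_0)-\inf_\Omega f$ is finite, and $c(x_0)\le-L\sigma_0^2$.

**Assumption 3.** The oracle is $p$-accurate for some $p>1/2$.

The parameter $q\in\{1,\dots,n\}$ is any integer such that each $x\in\Omega$ has a subspace $E_x$ of dimension at most $q$ with
$$
\operatorname{dist}(g,E_x)\le L|z-x|\qquad\text{for all } z\in B(x,1),\ g\in\partial f(z)\cup\partial c(z). \tag{4}
$$
The choice $q=n$ is always allowed. In the *smooth case*, $f$ and all $c_i$ have $L$-Lipschitz gradients of norm at most $1$ on the balls of Assumption 1. We then take $q=\min\{n,r+1\}$, with $E_x$ spanned by the gradients at $x$.

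**Optimality conditions.** For $x\in\Omega$, we use the classical measure from feasible-direction methods (see Polak, 1997),
$$
\chi(x,\sigma)=-\min_{|y-x|\le\sigma}\max\{f(y)-f(x),\,c(y)\}.
$$
In the smooth case, $x\in\Omega$ is an *$\epsilon$-Fritz John point* if some $\mu_0,\dots,\mu_r\ge0$ with sum $1$ satisfy
$$
|g_\mu|\le\epsilon,\qquad \sum_{i\ge1}\mu_i|c_i(x)|\le\frac{\epsilon^2}{L},\qquad\text{where } g_\mu=\mu_0\nabla f(x)+\sum_{i\ge1}\mu_i\nabla c_i(x).
$$
When a constraint qualification keeps $\mu_0$ away from zero, dividing by $\mu_0$ gives approximate KKT conditions.

**Progress of one iteration.** The main technical result says that an unsuccessful iteration certifies approximate optimality.

**Theorem 1.** *Let Assumptions 1–3 hold. The following statements hold for all $k$ with probability at least $1-\beta$, and for all large $k$ almost surely.*

*(a) The iterate $x_k$ is feasible and is not replaced in Step 1.*

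*(b) If iteration $k$ is successful, then $f(x_{k+1})\le f(x_k)-\tau_k/2$.*

*(c) If iteration $k$ is unsuccessful, then $\chi(x_k,\sigma_k)<60L\sigma_k^2$.*

**Corollary 2.** *Almost surely, $f(x_k)$ is eventually nonincreasing with a finite limit $f_*$, and $\sigma_k\to0$.*

**Main convergence theorem.** Let $\mathcal L(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$. Call a KKT point $x_*$ with multiplier $\lambda^*$ *nondegenerate* if two conditions hold:

- The gradients of the active constraints are linearly independent.
- We have $d^\top\nabla_x^2\mathcal L(x_*,\lambda^*)d>0$ for every $d\ne0$ with $\nabla f(x_*)^\top d=0$ and $\nabla c_i(x_*)^\top d\le0$ for all active $i$.

Strict complementarity is not required.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) **Limit points.** Almost surely, every limit point $x_*$ is feasible and satisfies*
$$
f(x_*)\le f(y)\qquad\text{for all } y\in\overline{\{c<0\}}\text{ with }\|y-x_*\|_\infty<1.
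$$
*In particular, $x_*$ is a local minimizer if $\Omega=\overline{\{c<0\}}$. If $f$ is differentiable and $\{c=0\}$ has empty interior, then $\nabla f(x_*)^\top d\ge0$ for every $d$ in the closure of the hypertangent cone, which is the cone used by DLP.*

*(ii) **Complexity.** With probability at least $1-\beta$, the following holds for every $\epsilon\in(0,61L\sigma_0]$. An unsuccessful iteration with $\sigma_k\le\epsilon/(61L)$ occurs within*
$$
K_\epsilon=O\Big(\frac{L\Delta_f}{\epsilon^2}+\log\frac{122L\sigma_0}{\epsilon}\Big)
$$
*iterations, and within*
$$
O\Big(\frac{nq\,K_\epsilon}{(2p-1)^2}\,\log^3\Big(2+\frac{nK_\epsilon}{\beta\epsilon}\Big)\Big)
$$
*oracle calls. Its iterate is feasible and satisfies $\chi(x_k,\sigma_k)\le\epsilon\sigma_k$. In the smooth case it is an $\epsilon$-Fritz John point. The implied constants are absolute.*

*(iii) **Linear rate.** Consider the smooth case with $C^2$ data. Almost surely on the event that $\{x_k\}$ is bounded and its set $\mathcal X$ of limit points consists of nondegenerate KKT points, $\sigma_k$ tends to zero at least geometrically, and*
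$$
f(x_k)-f_*+\operatorname{dist}(x_k,\mathcal X)^2=O(\sigma_k^2).
$$
*Distance $\epsilon$ is then reached in $O(\log^4(1/\epsilon))$ calls. The constants here depend on the problem and the run.*

**Remark on the assumptions.** Assumption 1 holds after scaling whenever $\Omega$ is compact and the data are $C^2$. Assumption 3 holds for sample averages under bounded variance.

The requested accuracy $\delta$ is polynomially small, with a large exponent that we have not optimized. The number of raw noisy samples is therefore polynomial, but our optimality claim concerns oracle calls only. For exact membership tests, the margin costs nothing.

**Remark on the new ideas.** Two arguments drive the rates. First, a randomly perturbed ray is unlikely to cross the boundary almost tangentially. Magnifying the crossing then gives a nearly convex set with a known interior point, although $\Omega$ is nonconvex. Second, Šidák's inequality shows that only the directions in $E_x$ cost cuts, which reduces their number from $\tilde O(n)$ to $\tilde O(q)$.

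The local minimality in (i) comes from the exploratory candidate. This device is due to earlier work (Solis and Wets, 1981; Audet et al., 2025).

## 4 A HARD TEST CASE

For fixed $r\ge2$, the bound in Theorem 3(ii) is optimal up to logarithms in the following range of parameters.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0<L\le1$, $0<\epsilon\le L/C$, $J=L\Delta/\epsilon^2\ge C$ and $n\ge C\log J$. Consider any randomized algorithm that knows $f$ and makes at most $nJ/C$ exact membership tests. There is a smooth instance satisfying Assumptions 1 and 2, with linear $f$, $r=2$ and $\Delta_f\le\Delta$, on which it outputs an $\epsilon$-Fritz John point with probability less than $1/2$.*

The feasible set is a tube around a random curve, which the algorithm must follow piece by piece. Hidden paths are a standard device in lower bounds for local search (Vavasis, 1993).

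## 5 CONCLUSION

A fixed number of unknown smooth constraints, seen only through an unreliable pass/fail test, can be handled within logarithmic factors of the $O(n\epsilon^{-2})$ evaluations of unconstrained direct search. The same method converges linearly to nondegenerate solutions. The optimal dependence on a growing $r$ and the optimal number of raw samples remain open. We have not tested the method numerically.

## A Main analysis

### A.1 Auxiliary results

We use two published inequalities.

- **Grünbaum's inequality** (Lovász and Vempala, 2007). Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.
- **Šidák's inequality** (Šidák, 1967). For a centered Gaussian vector $V$, fixed vectors $h_j$ and numbers $b_j\ge0$, we have $\mathbb P(|h_j^\top V|\le b_j\text{ for all }j)\ge\prod_j\mathbb P(|h_j^\top V|\le b_j)$.

Within the balls of Assumption 1, for $\psi\in\{f,c\}$ and $g\in\partial\psi(z)$, we have $|g|\le1$ and
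$$
g^\top(z'-z)\le\psi(z')-\psi(z)+\tfrac L2|z'-z|^2. \tag{5}
$$
By (2), $M\ge10^5n$ and $1/M\le\tau/(10^3n)$. The sequence $M_k$ is nondecreasing and tends to infinity. Put $\gamma=M^{-20}$.

For $\omega>0$ and $0<\rho\le1$, define the steep part of the boundary layer as
$$
Z(\omega,\rho)=\{z:\operatorname{dist}(z,\Omega)\le1,\ |c(z)|\le\omega,\ \|g\|_\infty\ge\rho\text{ for some }g\in\partial c(z)\}.
$$

**Lemma 5.** *If $z$ is uniform on an axis-parallel cube of side $b$, then*
$$
\mathbb P(z\in Z(\omega,\rho))\le8n\omega\big(\rho^{-2}+(\rho b)^{-1}\big).
$$

*Proof.* Cover $Z(\omega,\rho)$ by $2n$ closed sets according to the index and sign of a large subgradient coordinate. Consider the set where $g_i\ge\rho$; the others are symmetric. If it contains $z$ and $z+te_i$ with $0<t\le\rho$, then (5) gives $\rho t\le2\omega+t^2/2$. Hence $t\le4\omega/\rho$.

So on a line parallel to $e_i$, this set meets each interval of length $\rho$ in measure at most $4\omega/\rho$. A segment of length $b$ is covered by at most $b/\rho+1$ such intervals. Apply Fubini's theorem and sum over the $2n$ sets. ∎

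Call a point *$N$-generic* if it lies outside $Z(j^{-10},j^{-1})$ for every integer $j\ge N$. Each offspring and each exploratory point is conditionally uniform on a cube of side at least $M^{-2}$. Thus, for every integer $N\ge M$,
$$
\mathbb P(\text{the point is not $N$-generic})\le\sum_{j\ge N}16nj^{-7}\le N^{-5}. \tag{6}
$$

**Lemma 6.** *Let $\phi$ be convex and $(4/\gamma)$-Lipschitz on $B(0,\gamma/4)$, and let $u$ be uniform on $[0,\ell]^n$. Outside a set of $u$ of probability at most $M^{-6}$, the following holds. If the $n+1$ values used in Step 4 of Algorithm 2 are within $3s/\gamma$ of those of $\phi$, then $|h-v|\le2M^{-2}$ for every $v\in\partial\phi(u)$.*

*Proof.* All points $u\pm\eta e_i$ lie in $B(0,\gamma/4)$. Let $D_i(u)=(\phi(u+\eta e_i)-\phi(u))/\eta$. Convexity gives $D_i(u-\eta e_i)\le v_i\le D_i(u)$, so
$$
|h-v|\le S(u)+\frac{6ns}{\gamma\eta},\qquad S(u)=\sum_i\big(D_i(u)-D_i(u-\eta e_i)\big)\ge0.
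$$
Integrating the $i$th term over $u_i\in[0,\ell]$ leaves two integrals of $D_i$ over intervals of length $\eta$. Therefore $\mathbb ES\le8n\eta/(\gamma\ell)\le M^{-8}$. Markov's inequality gives $\mathbb P(S>M^{-2})\le M^{-6}$. Finally, $6ns/(\gamma\eta)=6nM^{-5}\le M^{-2}$. ∎

### A.2 Progress of one iteration

Fix an iteration and write $x=x_k$. In Lemmas 7 and 8 we assume
$$
x\in\Omega\text{ is $M$-generic},\qquad\chi(x,\sigma)\ge60\tau. \tag{7}
$$
Then some $\bar y\in B(x,\sigma)$ satisfies $c(\bar y)\le-60\tau$ and $f(\bar y)\le f(x)-60\tau$. Call a cut $h$ at a parent $m$ *valid* if some positive multiple $h'$ of $h$ satisfies
$$
|h'|\le2,\qquad \operatorname{dist}(h',E_x)\le7L\sigma,\qquad h'^\top(\bar y-m)\le-25\tau. \tag{8}
$$
In particular, a valid cut is nonzero.

**Lemma 7.** *In each generation of Algorithm 2, the following holds outside an event of conditional probability at most $2M^{-6}$. If all combined answers are correct, then either the offspring passes its test and has $f(y)\le f(x)-2\tau$, or the generation produces a valid cut.*

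*Proof.* Note that $|y-m|\le1/M$. If $|d|>5\sigma$, take $h'=7L\sigma d/|d|$. Then $h'^\top(\bar y-m)\le7L\sigma(\sigma-5\sigma+1/M)\le-25\tau$, and (8) holds.

Assume from now on that $|d|\le5\sigma\le1/2$. It suffices to find $z\in B(x,6\sigma)$, $g\in\partial f(z)\cup\partial c(z)$ and $\alpha>0$ such that
$$
|\alpha h-g|\le L\sigma,\qquad g^\top(\bar y-y)\le-33\tau. \tag{9}
$$
Indeed, $h'=\alpha h$ then satisfies the first two conditions of (8), by $|g|\le1$ and (4). Since $|\bar y-m|\le7\sigma$, it also satisfies $h'^\top(\bar y-m)\le-33\tau+\tau+7\tau$.

*Step 1: The grid avoids the boundary.* Suppose $z\in B(x,5\sigma)$ and $|c(z)|\le\tau$. For $g\in\partial c(z)$, inequality (5) with $z'=\bar y$ gives $6\sigma|g|\ge(60-1-18)\tau$. Hence
$$
\|g\|_\infty\ge\tau/\sqrt n\ge1/M. \tag{10}
$$
As $x$ is feasible and $M$-generic, this implies $c(x)<-M^{-10}$. Consequently $c(x+td)<-M^{-10}/2$ for $0\le t\le M^{-10}$.

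For a fixed $t\in[M^{-10},1]$, the point $x+td$ is uniform on a cube of side at least $M^{-12}$, conditionally on the history before the mutation. By Lemma 5, it lies in $Z(\gamma s,1/M)$ with probability at most $M^{14}\gamma s$. Take a union bound over the at most $1/s$ grid points in this range and use (10). Outside an event of probability $M^{-6}$, we obtain
$$
|c(x+td)|>\gamma s\qquad\text{for all }t\in\{0,s,\dots,1\}. \tag{11}
$$

*Step 2: The offspring passes.* We may assume $f(y)>f(x)-2\tau$. By (11), $c(y)<-\gamma s$. Every point $y+sv$ with $|v|\le\gamma/4$ therefore has $c\le-\delta$ and passes its test.

The function $\phi(v)=f(y+sv)/s+Ls|v|^2/2$ is convex and $2$-Lipschitz on $B(0,\gamma/4)$. It differs from the measured values $\tilde\phi$ by at most $2s$. Put $z=y+su$ and take $g\in\partial f(z)$, so that $g+Lsu\in\partial\phi(u)$. Outside the exceptional event of Lemma 6, we have $|h-g|\le2M^{-2}+s\le L\sigma$.

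Since $|z-y|\le s$ and $|\bar y-z|\le7\sigma$, inequality (5) gives
$$
g^\top(\bar y-y)\le f(\bar y)-f(y)+\tfrac{49}2\tau+2s\le-33\tau.
$$
This proves (9) with $\alpha=1$.

*Step 3: The offspring fails.* By (11) and correctness of the tests, $c(a)<-\gamma s$ and $c(a+sd)>\gamma s$. Magnify the crossing by setting
$$
\hat c(w)=\frac{c(a+sw)}s+\frac{Ls}2|w|^2,\qquad|w|\le1.
$$
This function is convex and $2$-Lipschitz. For $|v|\le\gamma/4$, it satisfies $\hat c(v)<-\gamma/2$ and $\hat c(v+d)>\gamma/2$. Thus $t\mapsto\hat c(v+td)$ has a unique zero $t(v)$ in $(0,1)$. By convexity, it has the sign of $t-t(v)$ on $[0,1]$, and
$$
|\hat c(v+td)|\ge\tfrac\gamma2\,|t-t(v)|.
$$
A passed test at $a+s(v+td)$ implies $\hat c(v+td)\le s/2$. A failed test implies $\hat c(v+td)>-s$. Hence the measured values $\tilde\phi(v)$ are within $3s/\gamma$ of $\phi(v):=-t(v)$.

Take $\hat g\in\partial\hat c(v+t(v)d)$ and put $\alpha=\hat g^\top d$. The subgradient inequality evaluated at $v$ gives $\alpha\ge\gamma/2$, and $\alpha\le2|d|\le1$. Evaluated at another zero $v'+t(v')d$, it gives
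$$
\phi(v')\ge\phi(v)+(\hat g/\alpha)^\top(v'-v).
$$
So $\phi$ has a subgradient of norm at most $4/\gamma$ at every point. It is therefore convex and $(4/\gamma)$-Lipschitz. It is also determined before $u$ is drawn, so Lemma 6 applies.

Now take $v=u$ and put $w=u+t(u)d$, $z=a+sw$ and $g=\hat g-Lsw\in\partial c(z)$. Outside the exceptional event, $|\alpha h-g|\le2M^{-2}+s\le L\sigma$.

Moreover, $g^\top d\ge\gamma/2-s>0$ and $y-z=(1-t_0)d-sw$, so $g^\top(y-z)\ge-s$. From $\hat c(w)=0$ we get $c(z)\ge-s$. Inequality (5) now yields
$$
g^\top(\bar y-y)\le c(\bar y)+\tfrac{49}2\tau+2s\le-33\tau,
$$
which proves (9). ∎

**Lemma 8.** *Algorithm 2 cannot produce $T$ valid cuts.*

*Proof.* Suppose it does, and fix the realized multiples $h'_0,\dots,h'_{T-1}$. The argument is deterministic from here on. Let $\nu=\mathcal N(x,\sigma^2I)$. By Grünbaum's inequality, each cut keeps a fraction between $1/e$ and $1-1/e$ of the remaining mass. Hence $\nu(P_T)\le(2/3)^T$.

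Consider the symmetric set
$$
S=\{w+v:\ w\in E_x,\ |w|\le\tau,\ v\in E_x^\perp,\ |h_j'^\top v|\le21\tau\text{ for all }j\}.
$$
For $w+v\in S$, condition (8) gives $h_j'^\top(\bar y+w+v-m_j)\le(-25+2+21)\tau<0$. Thus $\bar y+S\subset P_T$.

Under $\mathcal N(0,\sigma^2I)$, the components $w$ and $v$ are independent. Each coordinate of $w$ in an orthonormal basis of $E_x$ has modulus at most $\tau/\sqrt n$ with probability at least $\tau/(3\sigma\sqrt n)\ge1/M$. Each $h_j'^\top v$ has standard deviation at most $7\tau$, so its slab has probability at least $0.99$. Šidák's inequality gives
$$
\nu(x+S)\ge M^{-q}\,0.99^T.
$$
Averaging the Gaussian density at $\bar y+\zeta$ and $\bar y-\zeta$ for $\zeta\in S$ shows that
$$
\nu(\bar y+S)\ge e^{-|\bar y-x|^2/(2\sigma^2)}\,\nu(x+S).
$$
Therefore $(2/3)^T\ge e^{-1/2}M^{-q}\,0.99^T$. This implies $0.39\,T\le q\log M+1/2$, which contradicts $T\ge3q\log M$ because $\log M>11$. ∎

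**Proof of Theorem 1.** Call an iteration *regular* if all of the following hold:

1. All its combined answers are correct.
2. All its candidates are $M_k$-generic.
3. If (7) holds, none of the exceptional events of Lemma 7 occurs.

Since $T+1\le M^2$, each condition fails with conditional probability at most $M_k^{-3}$, by (3), (6) and Lemma 7. The total is at most $\beta/(2(k+1)^2)$. So all iterations are regular with probability at least $1-\beta$. By the Borel–Cantelli lemma, almost surely only finitely many are irregular.

In a regular iteration, a feasible iterate passes Step 1, and any accepted point is feasible. A success decreases $f$ by at least $\tau-2\delta\ge\tau/2$. If (7) holds, Lemmas 7 and 8 give a candidate that passes its test and has $f(y)\le f(x_k)-2\tau$. The iteration is then successful. It remains to show that $x_k$ is feasible and $M_k$-generic.

If all iterations are regular, this follows by induction. The point $x_0$ is $M_0$-generic by Assumption 2, and $M_k$ is nondecreasing.

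Now suppose only finitely many iterations are irregular. After the last one, an infeasible iterate cannot persist forever, because $\delta_k\to0$ and it would eventually fail Step 1. Whether it is replaced by $x_0$ or by an accepted candidate, all later iterates are feasible.

Finally, (6) shows that almost surely every candidate is $N$-generic for some $N$. The irregular iterations produce finitely many candidates, and $M_k\to\infty$. Hence $x_k$ is $M_k$-generic for all large $k$. ∎

**Proof of Corollary 2.** By Theorem 1, $f(x_k)$ is eventually nonincreasing and bounded below. If $\sigma_k$ did not tend to zero, all late iterations would be successful with the same $\tau_k$. Then $f(x_k)\to-\infty$, a contradiction. ∎

### A.3 Main convergence result

**Proof of Theorem 3(i).** Limit points are feasible by Theorem 1(a), and they have value $f_*$.

Let $Q$ be an axis-parallel cube with rational vertices and positive volume. Whenever $Q\subset x_k+[-1,1]^n$, the exploratory candidate falls in $Q$ with conditional probability $2^{-n}\operatorname{vol}Q$. By the conditional Borel–Cantelli lemma, almost surely every such $Q$ for which the inclusion holds infinitely often is hit infinitely often.

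Suppose $c(y)<0$, $\|y-x_*\|_\infty<1$ and $f(y)<f_*$. By continuity, there are $b>0$ and a cube $Q\ni y$ of this kind on which $c\le-b$ and $f\le f_*-b$, and for which the inclusion holds infinitely often. A sufficiently late hit passes its test and makes the iteration successful. Then $f(x_{k+1})\le f_*-b+2\delta_k<f_*$, contradicting Corollary 2. Continuity extends the resulting inequality to the closure of $\{c<0\}$.

If $\{c=0\}$ has empty interior, this closure contains $\operatorname{int}\Omega$. A hypertangent direction $d$ satisfies $x_*+td\in\operatorname{int}\Omega$ for all small $t>0$. Hence $\nabla f(x_*)^\top d\ge0$, and the inequality passes to limits of such directions. ∎

**Proof of Theorem 3(ii).** Work on the event where Theorem 1 holds for all $k$. Up to and including the first unsuccessful iteration with $\sigma_k\le\epsilon/(61L)$, all step sizes exceed $\epsilon/(122L)$. There are thus at most $2\cdot122^2L\Delta_f/\epsilon^2$ successes and at most $1+\log_2(122L\sigma_0/\epsilon)$ failures.

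Each iteration uses $O(nq\log^3M_k/(2p-1)^2)$ calls, and $M_k=O(nK_\epsilon/(\beta\epsilon^2))$. This gives the stated count. The bound on $\chi$ follows from Theorem 1(c).

In the smooth case, Theorem 1(c) and Taylor's inequality give
$$
\min_{|d|\le\sigma_k}\ \max_\mu\Big(g_\mu^\top d+\sum_{i\ge1}\mu_ic_i(x_k)\Big)\ge-61L\sigma_k^2,
$$
where $\mu$ ranges over the simplex. By the minimax theorem, some $\mu$ satisfies
$$
\sigma_k|g_\mu|+\sum_{i\ge1}\mu_i|c_i(x_k)|\le61L\sigma_k^2. \tag{12}
$$
For $\sigma_k\le\epsilon/(61L)$, this implies both Fritz John inequalities. ∎

**Proof of Theorem 3(iii).** Almost surely, (12) holds at all late unsuccessful iterations. We claim that at these iterations
$$
f(x_k)-f_*+\operatorname{dist}(x_k,\mathcal X)^2\le A\sigma_k^2 \tag{13}
$$
for some constant $A$. This is an error bound of a standard kind (Hager and Gowda, 1999), and we prove it directly.

If the claim fails, there is a subsequence with $x_k\to x_*\in\mathcal X$, convergent multipliers $\mu^k$, and
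$$
\sigma_k^2=o(b_k+|v_k|^2),\qquad\text{where } b_k=f(x_k)-f_*\ge0,\quad v_k=x_k-x_*.
$$
By (12), the limit of $\mu^k$ is a Fritz John multiplier at $x_*$. Linear independence forces its zeroth entry to be positive, and $\lambda^k=(\mu_i^k/\mu_0^k)_{i\ge1}$ converges to $\lambda^*$.

Let $H=\nabla_x^2\mathcal L(x_*,\lambda^*)$. Expand the left side of $\mathcal L(x_*,\lambda^k)\le f_*$ around $x_k$ and use (12). This gives
$$
b_k+\tfrac12v_k^\top Hv_k\le O(\sigma_k^2+\sigma_k|v_k|)+o(|v_k|^2). \tag{14}
$$
In particular $b_k=O(\sigma_k^2+|v_k|^2)$. By the choice of subsequence, it follows that $\sigma_k=o(|v_k|)$ and $b_k=O(|v_k|^2)$.

Any limit $d$ of $v_k/|v_k|$ therefore has $\nabla f(x_*)^\top d=0$. Feasibility gives $\nabla c_i(x_*)^\top d\le0$ for active $i$, while (14) gives $d^\top Hd\le0$. This contradicts nondegeneracy and proves (13).

After a late failure at step size $\sigma$, each success at step size $\sigma/2$ lowers $f$ by at least $L\sigma^2/8$. By (13), there are at most $8A/L$ such successes. Thus $\sigma_k$ decays geometrically.

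For any late $k$, the preceding failure had step size $2\sigma_k$, so $f(x_k)-f_*\le4A\sigma_k^2$. The second-order sufficient condition gives quadratic growth of $f$ on $\Omega$ near each point of the compact set $\mathcal X$. Hence $\operatorname{dist}(x_k,\mathcal X)^2=O(\sigma_k^2)$ as well. Finally, $\log M_k=O(k)$, so the first $k$ iterations use $O(k^4)$ calls. ∎

## B Proof of the lower bound

**The instance.** Put $m=n-1$, and write points as $(t,u)\in\mathbb R\times\mathbb R^m$. Let $N\ge4$ be an integer. Set $\xi_0=0$, and draw $\xi_1,\dots,\xi_N$ independently from $\mathcal N(0,25I/m)$.

Fix a smooth function $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define
$$
\Gamma(t)=(1-\psi(t-j))\,\xi_j+\psi(t-j)\,\xi_{j+1}\qquad\text{for }t\in[j,j+1],\ 0\le j<N,
$$
and extend $\Gamma$ by constants outside $[0,N]$. Take $x_0=0$ and
$$
f=-t,\qquad c_1=\sqrt{1+|u-\Gamma(t)|^2}-\sqrt2,\qquad c_2=t-N.
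$$
By Gaussian concentration, all $|\xi_j|\le10$ with probability at least $1-Ne^{-m/2}$. Call such an instance *admissible*. On admissible instances, an absolute constant $C_0\ge1$ bounds $2+|\Gamma'|$ and the norms of the gradients and Hessians of $f,c_1,c_2$.

**Stationary points lie at the end of the tube.** At a feasible point with $t\le N-2$, put $z=u-\Gamma(t)$ and $w=(1,\Gamma'(t)-z)$. Then $|w|\le C_0$, and
$$
\nabla f^\top w=-1,\qquad c_1+\nabla c_1^\top w=\frac1{\sqrt{1+|z|^2}}-\sqrt2\le-0.4,\qquad c_2+\nabla c_2^\top w\le-1.
$$
Every $\mu$ in the simplex therefore satisfies
$$
C_0|g_\mu|+\sum_{i\ge1}\mu_i|c_i|\ge0.4. \tag{15}
$$

**Reaching the end is expensive.** For $t\ge1$, the vector $\Gamma(t)$ is an isotropic Gaussian with coordinate variance at least $25/(2m)$. The unit ball in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So a fixed point with $t\ge1$ is feasible with probability at most $(2e/25)^{m/2}\le2^{-m}$.

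Fix the algorithm's random seed. Suppose it makes $Q\le mN/8$ tests, counting its output as a final test. For $1\le j\le N-2$, let $A_j$ be the event that some test with $t\ge j$ passes and the first such test has $t\ge j+1$.

Compare the run with a simulated run in which every test with $t\ge j$ is declared failed. The two runs make the same queries up to and including that first pass. The simulated queries depend only on $\xi_1,\dots,\xi_j$, whereas feasibility at $t\ge j+1$ depends only on the remaining vectors. Thus $\mathbb P(A_j)\le Q2^{-m}$.

If no $A_j$ occurs and the output is feasible with $t>N-2$, then each slab $j\le t<j+1$ with $1\le j\le N-2$ contains a passed test. There are $2^Q$ answer strings, and each one determines all the queries. For a string with a pass in every such slab, select one passed query for each odd $j$. This selects at least $N/4$ fixed points, whose feasibility depends on disjoint pairs $(\xi_j,\xi_{j+1})$. The string therefore occurs with probability at most $2^{-mN/4}$. Consequently,
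$$
\mathbb P(\text{the output is feasible with }t>N-2)\le NQ2^{-m}+2^{-mN/8}.
$$
If $m$ exceeds a large constant times $\log N$, this bound and the probability of inadmissibility are both below $1/10$. Averaging over seeds, some admissible instance has success probability below $1/2$.

**Scaling.** Put $b=5C_0\epsilon$, and replace each $\varphi\in\{f,c_1,c_2\}$ by
$$
x\mapsto\frac{C_0b^2}{L}\,\varphi\Big(\frac{Lx}{C_0b}\Big).
$$
The new gradients are $L$-Lipschitz. Their norms are at most $5C_0^2\epsilon$, which is at most $1$ for large $C$. Assumption 2 holds with $\sigma_0=\epsilon/(61L)$, and $\Delta_f=25C_0^3N\epsilon^2/L$.

At an $\epsilon$-Fritz John point of the scaled problem, the left side of (15) is at most $1/5+1/25<0.4$. Such a point must therefore have $t>N-2$ in the original coordinates. Choosing $N=\lfloor J/(25C_0^3)\rfloor$ and $C$ large enough proves Theorem 4. ∎
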